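# All-or-Nothing Hardness of Feature Selection for Data-Driven Explainable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven explainable optimization, a solution is justified by the solutions of similar past instances. Aigner et al. (2025) asked which instance features should define this similarity and proved that selecting them optimally is NP-hard. We show that the problem remains hard with the largest possible gap. For every fixed neighborhood size $k$, it is strongly NP-hard to distinguish two cases. In the first, some feasible selection gives every data point only neighbors that share its solution. In the second, no selection of any size gives any data point even one such neighbor. This holds with $k+1$ distinct solutions, which is the minimum possible. We also prove that deciding whether the optimal value is zero is W[3]-complete in the number of selected features, and that complete enumeration is essentially optimal under the Strong Exponential Time Hypothesis.

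## 1 Introduction

### 1.1 Motivation

Decision-makers accept the output of an optimization model more readily if it has a precedent. The framework of Aigner et al. (2024) therefore compares a proposed solution with those implemented for similar historic instances. The comparison is easy to follow only if similarity depends on few features.

Aigner et al. (2025) formalized the choice of these features as the *Feature Selection Problem for Explainable Optimization* (FSP-EO). Given $N$ data points, one selects at most $L$ of $p$ features to minimize the total solution distance between the points and their $k$ nearest neighbors. Their main theorem states that the decision variant is NP-hard.

In their reduction, both $k$ and the number of distinct solutions grow with the input, and all objective values lie between $4k^2+4k$ and $4k^2+8k$. The theorem thus does not cover small neighborhoods, such as the value $k=5$ in their experiments, and it does not exclude an approximation scheme. We settle both points.

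*Our contributions,* each valid for every fixed $k\ge1$ and both tie-breaking rules:

- It is strongly NP-hard to distinguish instances with optimal value $0$ from instances in which every selection, of any size, attains the trivial upper bound on the objective (Theorem 1).
- This holds with $k+1$ distinct solutions. Under optimistic tie-breaking, fewer do not suffice (Proposition 1).
- Deciding whether the optimal value is $0$ is W[3]-complete with parameter $L$, already with two distinct solutions (Theorem 2).
- Under the Strong Exponential Time Hypothesis (SETH), the running times $2^p$ and $p^L$ of enumeration cannot be improved to $(2-\varepsilon)^p$ or $p^{L-\varepsilon}$, whatever approximation ratio is allowed (Theorem 3).

*Outline:* Section 1.2 reviews earlier work. Section 2 gives the definitions and an example. Section 3 proves the all-or-nothing theorem, and Section 4 treats parameterized and exponential-time algorithms. Section 5 lists open questions.

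### 1.2 Related Literature

To our knowledge, the theorem of Aigner et al. (2025) is the only earlier complexity result for the FSP-EO. Their reduction from Maximum Coverage preserves the budget, so it implicitly gives W[2]-hardness in $L$.

Hardness is known for feature selection with other objectives. Charikar et al. (2000) and Nock and Sebban (2000) study approximability. Froese et al. (2016) and Bandyapadhyay et al. (2021) study the parameterized complexity of selecting features that distinguish or cluster the data. In explainable AI, Artelt et al. (2026) prove inapproximability of counterfactual explanations for a given nearest-neighbor model. For $k=1$ and two solutions, the FSP-EO objective counts the leave-one-out errors of the nearest-neighbor classifier. Theorem 1 then says that it is hard to tell whether the best feature subset has accuracy 100% or 0%.

Our main reduction uses linear codes with exponentially many words of minimum weight. Ashikhmin et al. (2001) proved that such codes exist, and Stephens-Davidowitz and Vaikuntanathan (2019) used them in hardness proofs for coding problems. Projecting the short vectors of a gadget onto all binary strings is an idea from Ajtai (1998) and from the locally dense codes of Dumer et al. (2003).

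Few natural W[3]-complete problems are known; see Bläsius et al. (2022), whose hardness proof starts from the same satisfiability problem as ours. Our membership proof uses the digit expansion and squaring technique of Abboud et al. (2014).

## 2 Problem Setting

### 2.1 Feature Selection in Explainable Optimization

Each data point $i\in[N]=\{1,\dots,N\}$ has rational instance features $\phi_1(i),\dots,\phi_p(i)$ and a vector of solution features, which we call its *solution*. Following Aigner et al. (2025), we use the 1-norm in both spaces. The solution distance is $d_{\mathcal X}(i,j)$. A *selection* is a nonempty set $S\subseteq[p]$, and it induces the instance distance
$$d^S(i,j)=\sum_{f\in S}|\phi_f(i)-\phi_f(j)|.$$

**Definition 1 (FSP-EO).** Let $1\le k<N$. A *neighborhood* of $i$ is a set $J\subseteq[N]\setminus\{i\}$ of size $k$ such that $d^S(i,j)\le d^S(i,j')$ for all $j\in J$ and $j'\notin J\cup\{i\}$. With $J$ ranging over the neighborhoods of $i$, let
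$$D^{\rm opt}(S)=\sum_{i\in[N]}\min_J\sum_{j\in J}d_{\mathcal X}(i,j),\qquad D^{\rm pess}(S)=\sum_{i\in[N]}\max_J\sum_{j\in J}d_{\mathcal X}(i,j).$$
The *optimistic* and the *pessimistic* FSP-EO minimize these functions over all selections with $|S|\le L$.

We write $D(S)$ if the two values agree. If all solution distances are at most $1$, both values lie in $[0,kN]$.

A point $j\ne i$ is a *friend* of $i$ if $d_{\mathcal X}(i,j)=0$, and an *enemy* otherwise.

**Lemma 1.** *Fix a selection $S$.*

*(a) If $k$ friends of $i$ are strictly closer to $i$ than all its enemies, then every neighborhood of $i$ consists of friends. The same holds with friends and enemies exchanged.*

*(b) $D^{\rm opt}(S)=0$ if and only if, for every $i$ and every enemy $j$ of $i$, there are $k$ friends $j'$ of $i$ with $d^S(i,j')\le d^S(i,j)$. The same holds for $D^{\rm pess}$ with strict inequality.*

*Proof.* A point $j\neq i$ lies in some neighborhood of $i$ exactly if fewer than $k$ points other than $i$ are strictly closer to $i$. This gives (a). Applied to a closest enemy, it gives the pessimistic part of (b). For the optimistic part, a neighborhood consisting of friends supplies the required points. Conversely, under the stated condition, $k$ closest friends form a neighborhood. ∎

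### 2.2 Example with Eight Data Points

For $k=1$ and features of exponential precision, a small construction already shows the all-or-nothing behavior.

**Example 1.** Take a Subset Sum instance with positive integers $s_1,\dots,s_n$ and target $\tau\ge1$, and put $\theta=2+1/(2\tau)$. The data points are $(z_0,z_1,z_2)\in\{0,1\}^3$, with solution $z_1+z_2 \bmod 2$. Let $L=p=n+1$ and
$$\phi_f(z)=s_f(z_0+\theta z_1)\quad(f\in[n]),\qquad \phi_{n+1}(z)=\tau(z_0+\theta z_2).$$
For a selection $S$, let $\sigma=\sum_{f\in S\cap[n]}s_f$. Let $\sigma'=\tau$ if $n+1\in S$, and $\sigma'=0$ otherwise. Two points with difference $\Delta$ have distance
$$\sigma|\Delta_0+\theta\Delta_1|+\sigma'|\Delta_0+\theta\Delta_2|.$$
For friends, $\Delta_1$ and $\Delta_2$ are both zero or both nonzero. The closest friend of every point is therefore at distance $\sigma+\sigma'$.

If $\sigma=\sigma'$, both equal $\tau$. Every enemy is then at distance at least $\theta\tau>2\tau$, so $D(S)=0$. If $\sigma\neq\sigma'$, flipping $z_1$ or $z_2$ gives an enemy at distance
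$$\theta\min\{\sigma,\sigma'\}\le2\min\{\sigma,\sigma'\}+\tfrac12<\sigma+\sigma',$$
so $D(S)=8$. Hence, for $N=8$, it is NP-hard to distinguish the optimal values $0$ and $8$.

This gives only weak NP-hardness. In the next section, we replace the single equation with large coefficients by many equations with small ones, all of which are checked by every data point.

## 3 Theory on All-or-Nothing Feature Selection

### 3.1 The Main Result

An instance of 3-Dimensional Matching (3DM) is a set of triples $T\subseteq X^3$ over a finite set $X$. A *perfect matching* is a subset $M\subseteq T$ for which each of the three coordinate maps $M\to X$ is a bijection. Deciding whether one exists is NP-complete (Karp 1972).

**Theorem 1.** *Fix $k\ge1$. From a 3DM instance, one can construct in deterministic polynomial time an FSP-EO instance with the following properties.*

1. *There are $k+1$ distinct solutions, at pairwise distance $1$. The instance features are nonnegative integers bounded by a polynomial in $N$.*
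2. *Every selection $S$, of any size, satisfies $D^{\rm opt}(S)=D^{\rm pess}(S)\in\{0,kN\}$.*
3. *The selections with value $0$ have size $L$ and correspond bijectively to the perfect matchings.*

Suppose that P ≠ NP and that the optimal value is promised to be $0$. By Theorem 1, no polynomial or pseudo-polynomial algorithm can always find a selection of value below $kN$, even if it may ignore the budget. This excludes every multiplicative guarantee and every nontrivial additive guarantee. The number of solutions cannot be reduced.

**Proposition 1.** *If there are at most $k$ distinct solutions, at distances at most $1$, then $D^{\rm opt}(\{f\})<kN$ for every feature $f$.*

*Proof.* Sort the points by $\phi_f$. Two of the first $k+1$ are friends, say $i$ before $j$. Every other point that is strictly closer to $i$ than $j$ is comes before $j$, so there are at most $k-1$ such points. Thus some neighborhood of $i$ contains $j$. ∎

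### 3.2 Codes with Many Light Words

A word of a linear code is *light* if it has the minimum Hamming weight among the nonzero words.

**Lemma 2.** *Given $\ell\ge1$, one can compute in time $2^{O(\ell)}$ a nonzero linear code $\Lambda\subseteq\mathbb F_2^{\mu}$ with $\mu=O(\ell)$, and linear maps $\lambda:\Lambda\to\mathbb F_2$ and $\pi:\Lambda\to\mathbb F_2^\ell$, such that*

- *$\lambda(c)=1$ for every light word $c$, and*
- *$\pi$ maps the set of light words onto $\mathbb F_2^\ell$.*

The counting and concatenation in the proof follow the approach of Ashikhmin et al. (2001). We give the full argument because we need the time bound.

We use the following result of Garcia and Stichtenoth (1996) and Shum et al. (2001). Let $q=256^2$, let $\gamma\ge256$ be a power of $256$, and let $m=255\gamma$. There is a function field with constant field $\mathbb F_q$, genus $g\le\gamma$, and distinct rational places $P_\infty,P_1,\dots,P_m$. Moreover, for $0\le j<m$, a generator matrix of $\operatorname{ev}(\mathcal L(jP_\infty))$ can be computed in time polynomial in $m$. Here $\mathcal L(\cdot)$ denotes a Riemann–Roch space, and $\operatorname{ev}(f)=(f(P_1),\dots,f(P_m))$. Since $j<m$, the map $\operatorname{ev}$ is injective on $\mathcal L(jP_\infty)$.

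We also use three standard facts (Stichtenoth 2009) about a divisor $A$ of nonnegative degree:

- We have $\deg A+1-g\le\dim\mathcal L(A)\le\deg A+1$, with equality on the left if $\deg A\ge2g-1$.
- The class of $A$ contains $(q^{\dim\mathcal L(A)}-1)/(q-1)$ effective divisors.
- There are at most $(1+\sqrt q)^{2g}$ divisor classes of degree $\deg A$.

*Proof of Lemma 2.* Let $\gamma$ be the least power of $256$ with $\gamma\ge64\ell$, and put $s=64\gamma$. Write $P_I=\sum_{i\in I}P_i$ for $I\subseteq[m]$. For nonzero $f\in\mathcal L(sP_\infty)$ with principal divisor $(f)$, define
$$Z(f)=\{i\in[m]:f(P_i)=0\},\qquad E_f=(f)+sP_\infty-P_{Z(f)}.$$
The divisor $E_f$ is effective and has degree $s-|Z(f)|$. In particular, $|Z(f)|\le s$. Let $\mathcal F$ be the set of these $f$ with $|Z(f)|\ge63\gamma$, or equivalently $\deg E_f\le\gamma$.

*Step 1: Many functions share the same $E_f$.* If $|I|=63\gamma$, then $\dim\mathcal L(sP_\infty-P_I)\ge1$, so $I\subseteq Z(f)$ for some $f\in\mathcal F$. Each $Z(f)$ has at most $2^s$ subsets. Hence
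$$|\mathcal F|\ge\binom{255\gamma}{63\gamma}2^{-s}\ge4^{63\gamma}\,2^{-64\gamma}=2^{62\gamma}.$$
The number of effective divisors of degree at most $\gamma$ is at most
$$257^{2\gamma}\sum_{j=0}^{\gamma}2q^j\le2^{17\gamma}\cdot4q^\gamma\le2^{34\gamma}.$$
A largest class $\mathcal F_E=\{f\in\mathcal F:E_f=E\}$ therefore has at least $2^{28\gamma}$ members.

*Step 2: These functions give light words.* Let $W$ be the $\mathbb F_q$-span of $\mathcal F_E$, and let $Z_0=\{i\in[m]:P_i\in\operatorname{supp}E\}$. Every $f\in\mathcal F_E$ vanishes at $P_i$ for $i\in Z_0$. Thus $Z_0\subseteq Z(f)$, and
$$(f)+sP_\infty=E+P_{Z(f)}\ge E+P_{Z_0}.$$
It follows that $W\subseteq\mathcal L(sP_\infty-E-P_{Z_0})$. For $i\notin Z_0$, the place $P_i$ does not occur in $E+P_{Z_0}$. Consequently, every nonzero $f\in W$ satisfies $(f)+sP_\infty\ge E+P_{Z(f)}$, and so $|Z(f)|\le s-\deg E$. Equality holds on $\mathcal F_E$. Hence $\operatorname{ev}(W)$ has at least $2^{28\gamma}$ light words.

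*Step 3: The classes can be computed.* Put $t=67\gamma$. For $f,f'\in\mathcal F$, let $G=(s+t)P_\infty-P_{Z(f)}-P_{Z(f')}$. Then
$$f\cdot\mathcal L(tP_\infty-P_{Z(f')})=\mathcal L(G-E_f),\qquad f'\cdot\mathcal L(tP_\infty-P_{Z(f)})=\mathcal L(G-E_{f'}).\tag{1}$$
We claim that these two spaces coincide only if $E_f=E_{f'}$; the converse is immediate. If they coincide, they equal their intersection $\mathcal L(G-\max\{E_f,E_{f'}\})$. The divisors $G-E_f$ and $G-E_{f'}$ have degree at least $t-s=3\gamma$, so the third divisor has degree at least $2\gamma\geq 2g$. In this range, equal dimensions imply equal degrees. Thus $E_f=\max\{E_f,E_{f'}\}=E_{f'}$.

Both spaces in (1) lie in $\mathcal L((s+t)P_\infty)$, and $s+t<m$. We may therefore compare their images under $\operatorname{ev}$. To obtain the first image, take the subcode of $\operatorname{ev}(\mathcal L(tP_\infty))$ that vanishes on $Z(f')$ and multiply it componentwise by $\operatorname{ev}(f)$. The second is symmetric. So linear algebra decides whether $E_f=E_{f'}$. Listing $\operatorname{ev}(\mathcal F)$ and testing all pairs yields $\operatorname{ev}(W)$ in time $2^{O(\gamma)}$.

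*Step 4: The code $\Lambda$ and the map $\lambda$.* Replace each symbol of $\operatorname{ev}(W)$ by the list of its values under all $q$ linear functionals $\mathbb F_q\to\mathbb F_2$. Every nonzero symbol receives weight $q/2$. We obtain a binary linear code of length $qm<2^{24}\gamma$, with minimum weight $\delta'\ge2$ and at least $2^{28\gamma}$ light words.

Some coordinate equals $1$ in at least $2^{28\gamma}/(2^{24}\gamma)\ge2^\gamma$ of these words. Delete this coordinate to obtain $\Lambda$, and let $\lambda$ return the deleted bit. Deletion is injective because $\delta'\ge2$, so $\lambda$ is well defined and linear. The code $\Lambda$ has minimum weight $\delta'-1$. It has at least $2^\gamma$ light words, and all of them satisfy $\lambda(c)=1$.

*Step 5: The map $\pi$.* By the lemma of Sauer (1972), a set of more than $\sum_{i<j}\binom{\mu}{i}$ binary vectors of length $\mu$ takes all $2^j$ patterns on some $j$ coordinates. For $j=\gamma/64\ge\ell$, this sum is at most $(e\mu/j)^j\le2^{32j}<2^\gamma$. We can thus find, by enumeration, $\ell$ coordinates on which the light words take all patterns. Let $\pi$ be the projection onto them. ∎

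### 3.3 The Reduction

*Proof of Theorem 1.* By adding new elements $x$ together with the triples $(x,x,x)$, we may assume that $n=|X|=2^\ell-1$ with $\ell\ge2$. Identify $X$ with $\mathbb F_2^\ell\setminus\{0\}$. Extend each triple $t=(t_1,t_2,t_3)$ periodically to $(t_1,\dots,t_{3k})$. Take $\Lambda,\lambda,\pi$ from Lemma 2, let $\delta\geq1$ be the weight of the light words, and put
$$a=2k+3k\mu,\qquad\Theta=n^2(\delta+1)-1.$$

*Data points.* The data points are all tuples
$$v=(u,w,z,y)\in\{0,1\}^k\times\{0,1\}^k\times\Lambda^{3k}\times\{0,\dots,k\}^a.$$
We call each $u_i$, each $w_i$, and each codeword $z_h$ a *block*. Together, the blocks consist of $a$ bits, denoted by $\chi_1(v),\dots,\chi_a(v)$. Reading bits as integers, we give $v$ the label
$$\sum_{i=1}^k w_i+\sum_{h=1}^{3k}\lambda(z_h)+\sum_{\alpha=1}^a y_\alpha\pmod{k+1}.$$
The solution of $v$ is half of the unit vector in $\mathbb R^{k+1}$ indexed by its label. Distinct solutions thus have distance $1$.

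*Features.* There is an *anchor* feature for each $\alpha\in[a]$ and a feature for each $t\in T$. So $p=a+|T|$, and we set $L=a+n$. Define weights
$$\omega_\alpha=\begin{cases}\Theta-2n-1&\text{if bit }\alpha\text{ belongs to }u,\\ \Theta&\text{if bit }\alpha\text{ belongs to }w,\\ n^2&\text{if bit }\alpha\text{ belongs to }z.\end{cases}$$
Let $\beta_{t,h}(c)=\lambda(c)+\langle t_h,\pi(c)\rangle$, computed in $\mathbb F_2$ and then read as an integer. We first define *coarse* features
$$\psi_\alpha(v)=\omega_\alpha\chi_\alpha(v)+3\Theta y_\alpha,\qquad \psi_t(v)=2\sum_{i=1}^ku_i+(2n+2)\sum_{h=1}^{3k}\beta_{t,h}(z_h).$$
Write $\psi^S(v,v')=\sum_{f\in S}|\psi_f(v)-\psi_f(v')|$ for the coarse distance.

Let $b=2k+1$. Let $R(v)<b^{2a}$ be the number whose base-$b$ digits, from least to most significant, are $y_1,\dots,y_a,\chi_1(v),\dots,\chi_a(v)$. With $K=2pb^{2a}$, the actual features are
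$$\phi_f(v)=K\psi_f(v)+R(v).$$
Then $|d^S(v,v')-K\psi^S(v,v')|<K/2$. Since coarse distances are integers,
$$\psi^S(v,v')<\psi^S(v,v'')\quad\Longrightarrow\quad d^S(v,v')<d^S(v,v'').\tag{2}$$

For fixed $k$, we have $a=O(\log n)$ and $n<N\le(2k+2)^a$. Both $N$ and the feature values are polynomially bounded in $n$. The construction therefore takes polynomial time and has property 1.

Fix a selection $S$ and a point $v$. We show that every neighborhood of $v$ consists of friends if $S$ is the union of all anchors and a perfect matching, and consists of enemies otherwise. This proves properties 2 and 3.

*Case 1: Some anchor is missing.* Let $\alpha$ be the least anchor not in $S$. The $k$ points that differ from $v$ only in $y_\alpha$ are enemies. Their coarse distance from $v$ is $0$, so their actual distance is at most $|S|kb^{\alpha-1}$.

Let $v'\neq v$ be any other point. If $\psi^S(v,v')>0$, then $v'$ is strictly farther from $v$ by (2). Otherwise, $d^S(v,v')=|S|\,|R(v)-R(v')|$. Moreover, $y_{\alpha'}=y'_{\alpha'}$ for all $\alpha'<\alpha$, because these anchors are selected and $\omega_{\alpha'}\le\Theta$. The most significant digit in which $R(v)$ and $R(v')$ differ thus has a position $j>\alpha$. This gives
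$$|R(v)-R(v')|\ge b^{j-1}-k\,\frac{b^{j-1}-1}{b-1}>\frac{b^{j-1}}2>kb^{\alpha-1}.$$
So the $k$ enemies form the only neighborhood of $v$.

*Case 2: All anchors are selected.* Let $M=S\cap T$. For $\xi\in\mathbb F_2^\ell$, put
$$\nu_h(\xi)=|\{t\in M:\langle t_h,\xi\rangle=0\}|.$$
The coarse distances from $v$ are as follows.

| Change applied to $v$ | Relation to $v$ | Coarse distance |
|---|---|---|
| Flip one $u_i$ | friend | $\Theta-1+2(\lvert M\rvert-n)$ |
| Flip one $w_i$ | enemy | $\Theta$ |
| Add a light word $c$ to one $z_h$ | enemy | $\Theta+(2n+2)\big(\nu_h(\pi(c))-\frac{n-1}2\big)$ |
| Any other change | either | at least $\Theta+1$ |

The first two rows follow from the definitions.

In the third row, $\lambda(c)=1$, so the label changes by $\pm1$. The anchors contribute $n^2\delta=\Theta-(2n+2)\frac{n-1}{2}$. By linearity, $\beta_{t,h}(z_h)$ flips exactly if $\langle t_h,\pi(c)\rangle=0$, and each such $t\in M$ contributes $2n+2$.

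For the last row, a change in some $y_\alpha$ contributes at least $3\Theta-\omega_\alpha\ge2\Theta$. Now suppose that $y$ is unchanged. Since $n\ge3$, we have $\Theta-2n-1\ge n^2\delta$, so every changed block contributes at least $n^2\delta$ through its anchors. Either two or more blocks change, or a single block $z_h$ changes by a word that is not light. In both cases, the distance is at least $n^2(\delta+1)=\Theta+1$.

We now distinguish three possibilities for $M$. In each of them, the claim about the neighborhoods follows from (2) and Lemma 1(a).

- **$M$ is a perfect matching.** Then $\nu_h(0)=n$, and $\nu_h(\xi)=(n-1)/2$ for $\xi\ne0$. There are $k$ friends at coarse distance $\Theta-1$, and all enemies are at distance at least $\Theta$.

- **$|M|>n$.** There are $k$ enemies at coarse distance $\Theta$, and all friends are at distance at least $\Theta+1$.

- **$|M|\le n$, and $M$ is not a perfect matching.** Choose $h\in\{1,2,3\}$ such that $t\mapsto t_h$ is not a bijection $M\to X$. We claim that $\nu_h(\xi)<(n-1)/2$ for some $\xi\ne0$.

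  Each $t_h$ is orthogonal to exactly $(n-1)/2$ nonzero vectors, so $\sum_{\xi\ne0}\nu_h(\xi)=|M|(n-1)/2$. If the claim fails, then $|M|=n$ and $\nu_h(\xi)=(n-1)/2$ for all $\xi\neq0$. The sum $\sum_{t\in M}(-1)^{\langle t_h,\xi\rangle}$ then equals $n$ for $\xi=0$ and $-1$ otherwise. These are the Walsh–Fourier coefficients of the indicator function of $X$. By Fourier inversion, $t\mapsto t_h$ is a bijection, a contradiction.

  Choose such a $\xi$ and a light word $c$ with $\pi(c)=\xi$. Adding $c$ to any one of $z_h,z_{h+3},\dots,z_{h+3(k-1)}$ gives an enemy. Since $(n-1)/2$ is an integer, these $k$ enemies are at coarse distance at most $\Theta-2n-2$. All friends are at distance at least $\Theta-2n-1$. ∎

## 4 Limits of Solution Approaches for the FSP-EO

Explanations should use few features, so one may hope for algorithms that are fast when $L$ or $p$ is small. We study this through the *zero-target problem*, which asks whether the optimal value of the FSP-EO is $0$. An approximation algorithm with any finite ratio decides this problem.

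### 4.1 Modeling Logical Conditions

A *condition* is a tuple $(B;A_1,\dots,A_r)$ of subsets of $[p]$, where $r\ge0$. A selection $S$ *satisfies* it if $S\cap B\ne\emptyset$, or if $S\cap A_h=\emptyset$ for some $h$.

**Lemma 3.** *Given a nonempty list of conditions, one can construct in polynomial time data with $p$ polynomially bounded integer features and two distinct solutions such that, for every selection $S$,*
$$D^{\rm opt}(S)=D^{\rm pess}(S)=k\cdot\#\{\text{conditions violated by }S\}.$$
*A condition $(B;A_1,\dots,A_r)$ uses $1+(k+1)(r+2)$ data points.*

*Proof.* Let $\mathbf 1_A$ be the indicator vector of $A$, and let $\mathbf 1=\mathbf 1_{[p]}$. For each condition, create the following group of points:

- a center at the origin, with solution $0$;
- $k+1$ copies of each of $2\cdot\mathbf 1,\ 3p\mathbf 1_{A_1},\dots,3p\mathbf 1_{A_r}$, with solution $0$;
- $k+1$ copies of $-\mathbf 1-3p\mathbf 1_B$, with solution $1$.

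All entries lie in $[-4p,3p]$. Translate the $i$-th group by $15p\,i\cdot\mathbf 1$. Distances are then at most $7p|S|$ within a group and at least $8p|S|$ between groups.

A point other than a center has $k$ friends and no enemy at distance $0$, so it contributes $0$. The closest enemies of a center are at distance $|S|+3p|S\cap B|$. The friends in its group are at distances $2|S|$ and $3p|S\cap A_h|$.

If the condition holds, then $k+1$ of these friends are strictly closer than all enemies. Otherwise, $k+1$ enemies are at distance $|S|$ and are strictly closer than all friends. By Lemma 1(a), the center contributes $0$ or $k$, respectively. ∎

### 4.2 Parameterized Algorithms

The class W[3] consists of the problems with a parameterized reduction to the following one: decide whether a Boolean circuit of constant depth, with at most three gates of unbounded fan-in on any path, accepts an input with exactly $L$ ones. This problem is already W[3]-hard for formulas of the form
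$$\bigwedge_j\bigvee_h\bigwedge_{x\in Y_{jh}}\neg x\tag{3}$$
(Downey and Fellows 1999, Flum and Grohe 2006).

**Theorem 2.** *For every fixed $k\ge1$ and both tie-breaking rules, the zero-target problem with parameter $L$ is W[3]-complete. Hardness holds with two distinct solutions and polynomially bounded integer features. Membership holds for arbitrary rational data.*

*Proof.* We begin with hardness. Let $Y$ be the variable set of a formula (3), and take $[L]\times Y$ as the feature set. Apply Lemma 3 to the following conditions:

- $([\,\{i\}\times Y\,];\ )$, that is, $B=\{i\}\times Y$ and $r=0$, for each $i\in[L]$;
- $(\emptyset;\{f\},\{f'\})$ for all distinct features $f,f'$ that agree in one of their two coordinates;
- $(\emptyset;[L]\times Y_{j1},[L]\times Y_{j2},\dots)$ for each $j$.

The first two families hold exactly if $S=\{(1,x_1),\dots,(L,x_L)\}$ with distinct $x_1,\dots,x_L$. The third family then states that setting precisely these variables to true satisfies (3).

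We turn to membership. Assume $L\le p$, clear denominators, and add $L-1$ constant features. We may then require $|S|=L$. By Lemma 1(b), having value zero is a conjunction, over pairs $(i,j)$, of disjunctions over $k$-sets of friends of $i$. Each term of a disjunction consists of $k$ inequalities
$$\sum_{f\in S}c_f\ge1\tag{4}$$
with integer coefficients. Here we use that a weak inequality $\sum_{f\in S}c_f\ge0$ is equivalent to $\sum_{f\in S}(Lc_f+1)\ge1$. We transform the terms in three steps, always keeping a conjunction of disjunctions.

*Step 1: From inequalities to equations.* Suppose that all $|c_f|<2^\kappa$, and let $\sigma_j=\sum_{f\in S}\lfloor c_f/2^j\rfloor$. Then $\sigma_\kappa\le0$ and
$$2\sigma_{j+1}\le\sigma_j\le2\sigma_{j+1}+L.$$
If (4) holds, the largest $j\leq\kappa$ with $\sigma_j\ge1$ satisfies $\sigma_j\le L$. Conversely, $\sigma_j\ge1$ implies (4). So (4) is the disjunction of the equations $\sigma_j=v$ for $0\le j<\kappa$ and $v\in[L]$.

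By distributivity, each term becomes $(\kappa L)^k$ terms, each consisting of $k$ integer equations $E_1(S)=\dots=E_k(S)=0$. We merge these into the single equation $\sum_iQ^{i-1}E_i(S)=0$, where the integer $Q$ exceeds all possible values $|E_i(S)|$. The total size remains polynomial.

*Step 2: From equations to congruences.* Consider a disjunction $\bigvee_{h=1}^H[E_h(S)=0]$, and choose a polynomially bounded $\kappa'$ such that $|E_h(S)|\le2^{\kappa'}$ always holds. The product $\prod_hE_h(S)$ is either zero or has at most $H\kappa'$ prime divisors. The disjunction is therefore equivalent to
$$\bigwedge_\rho\ \bigvee_{h=1}^H\,[E_h(S)\equiv0\bmod\rho],$$
where $\rho$ ranges over the first $H\kappa'+1$ primes. These primes are polynomially bounded, and the new conjunction merges with the outer one.

*Step 3: From congruences to pairwise constraints.* This step follows Abboud et al. (2014). Write a congruence as $\sum_{f\in S}e_f\equiv e_0\pmod\rho$ with $0\le e_f<\rho$. Let $r$ be the number of digits of $\rho$ in base $L+1$, and let $\mathbf a_f\in\{0,\dots,L\}^r$ be the digit vector of $e_f$. The congruence holds exactly if $\sum_{f\in S}\mathbf a_f=\mathbf w$ for some $\mathbf w\in\{0,\dots,L^2\}^r$ with
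$$\sum_iw_i(L+1)^{i-1}\equiv e_0\pmod\rho.$$
There are at most $(L+1)^2\rho^2$ such vectors.

Fix $\mathbf w$, put $\mathbf b_f=L\mathbf a_f-\mathbf w$, and list $S$ as $f_1,\dots,f_L$ in any order. The vector equation is equivalent to $\|\sum_i\mathbf b_{f_i}\|_2^2=0$. This holds exactly if the Gram matrix $(\langle\mathbf b_{f_i},\mathbf b_{f_j}\rangle)_{i,j}$ equals an integer matrix $G$ whose entries lie in $[-rL^4,rL^4]$ and sum to zero.

There are at most $(2rL^4+1)^{L^2}$ such matrices. As $r$ is logarithmic in the input size, this number is at most a computable function of $L$ times the input size. We replace the congruence by the disjunction over all pairs $(\mathbf w,G)$.

*The circuit.* Introduce Boolean variables $X_{i,f}$ meaning $f_i=f$. Add clauses of size two that allow at most one true variable for each $i$ and at most one for each $f$. The inputs with $L$ ones that satisfy these clauses are exactly the ordered selections. On such inputs, the Gram matrix equals $G$ if and only if
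$$\bigwedge_{i,j,f,f':\ \langle\mathbf b_f,\mathbf b_{f'}\rangle\ne G_{ij}}(\neg X_{i,f}\vee\neg X_{j,f'}).$$
The whole circuit is a conjunction of disjunctions of conjunctions of clauses of size at most two. It has constant depth and three levels of unbounded fan-in, and it is constructed in fixed-parameter time. ∎

Thus, unless W[2] = W[3], there is no parameterized reduction from the FSP-EO to the W[2]-complete Set Cover problem.

### 4.3 Complete Enumeration

Let $\kappa$ bound the encoding length of each instance feature value and of each solution. Enumeration solves the FSP-EO with $2^p$ evaluations of the objective. For fixed $L$, it takes time $p^L(N+\kappa)^{O(1)}$.

SETH states that for every $\varepsilon>0$, there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O((2-\varepsilon)^n)$ (Impagliazzo and Paturi 2001).

**Theorem 3.** *Assume SETH, and fix $k\ge1$ and $0<\varepsilon<1$. For both tie-breaking rules, and even with two distinct solutions, the zero-target problem cannot be decided*

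*(a) in time $(2-\varepsilon)^p(N+\kappa)^{O(1)}$, or*

*(b) for any fixed $L\ge2$, in time $p^{L-\varepsilon}(N+\kappa)^{O(1)}$.*

*Proof.* Consider a CNF formula with $n$ variables and $m$ clauses.

(a) Test the all-false assignment separately. Take the variables as features and set $L=p=n$. Represent a clause with unnegated variables $B$ and negated variables $x_1,\dots,x_r$ by the condition $(B;\{x_1\},\dots,\{x_r\})$. By Lemma 3, the selections with value zero are the remaining satisfying assignments. The stated running time would contradict SETH.

(b) As in Pătraşcu and Williams (2010), split the variables into $L$ groups of size at most $\lceil n/L\rceil$. Create one feature for each assignment to each group, so that $p\le L2^{\lceil n/L\rceil}$. Use the following conditions:

- For each group, $S$ contains one of its assignments.
- For each variable $x$, the set $S$ avoids all assignments that set $x$ to true, or it avoids all that set $x$ to false.
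- For each clause, $S$ contains an assignment that satisfies it.

These conditions hold exactly if $S$ consists of one assignment per group and these assignments together satisfy the formula. Lemma 3 gives $N=O(n+m)$, and the construction takes time $2^{n/L}(n+m)^{O(1)}$. The stated running time would decide satisfiability in time $2^{(1-\varepsilon/L)n}(n+m)^{O(1)}$, contradicting SETH. ∎

In all hard instances of this section, every selection with value zero respects the budget. The lower bounds therefore also apply to approximation algorithms that may return more than $L$ features.

## 5 Conclusions and Outlook

For every fixed neighborhood size, it is strongly NP-hard to distinguish data that admit a perfect feature selection from data on which all selections are as bad as possible. Under standard hypotheses, a small budget also gives no substantial advantage over enumeration.

These are worst-case statements, and the polynomial in Theorem 1 has a very large degree. They are compatible with the good performance of local search reported by Aigner et al. (2025), but they show that a guarantee for any efficient heuristic requires assumptions on the data. Finding realistic assumptions of this kind is a natural next step. It also remains open whether the decision variant lies in W[3] for arbitrary target values or unbounded $k$, and whether Theorem 1 has a proof without algebraic-geometry codes.

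## References

Abboud A, Lewi K, Williams R (2014) Losing weight by gaining edges. *Proc. ESA*. arXiv:1311.3054.

Aigner KM, Goerigk M, Hartisch M, Liers F, Miehlich A (2024) A framework for data-driven explainability in mathematical optimization. *Proc. AAAI*.

Aigner KM, Goerigk M, Hartisch M, Liers F, Miehlich A, Rösel F (2025) Feature selection for data-driven explainable optimization. arXiv:2504.12184.

Ajtai M (1998) The shortest vector problem in $L_2$ is NP-hard for randomized reductions. *Proc. STOC*.

Artelt A, Olsen M, Tierney K (2026) On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455.

Ashikhmin A, Barg A, Vlăduţ S (2001) Linear codes with exponentially many light vectors. *J. Combin. Theory Ser. A* 96:396–399.

Bandyapadhyay S, Fomin FV, Golovach PA, Simonov K (2021) Parameterized complexity of feature selection for categorical data clustering. arXiv:2105.03753.

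Bläsius T, Friedrich T, Schirneck M (2022) The complexity of dependency detection and discovery in relational databases. *Theoret. Comput. Sci.* 900. arXiv:2103.13331.

Charikar M, Guruswami V, Kumar R, Rajagopalan S, Sahai A (2000) Combinatorial feature selection problems. *Proc. FOCS*.

Downey RG, Fellows MR (1999) *Parameterized Complexity* (Springer).

Dumer I, Micciancio D, Sudan M (2003) Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inform. Theory* 49:22–37.

Flum J, Grohe M (2006) *Parameterized Complexity Theory* (Springer).

Froese V, van Bevern R, Niedermeier R, Sorge M (2016) Exploiting hidden structure in selecting dimensions that distinguish vectors. *J. Comput. System Sci.* 82. arXiv:1512.01150.

Garcia A, Stichtenoth H (1996) On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory* 61:248–273.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J. Comput. System Sci.* 62:367–375.

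Karp RM (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations*, 85–103.

Nock R, Sebban M (2000) Sharper bounds for the hardness of prototype and feature selection. *Proc. ALT*, 224–237.

Pătraşcu M, Williams R (2010) On the possibility of faster SAT algorithms. *Proc. SODA*.

Sauer N (1972) On the density of families of sets. *J. Combin. Theory Ser. A* 13:145–147.

Shum KW, Aleshnikov I, Kumar PV, Stichtenoth H, Deolalikar V (2001) A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Inform. Theory* 47:2225–2241.

Stephens-Davidowitz N, Vaikuntanathan V (2019) SETH-hardness of coding problems. *Proc. FOCS*.

Stichtenoth H (2009) *Algebraic Function Fields and Codes*, 2nd ed. (Springer).
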